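\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem*{theorem*}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem*{assumption}{Assumption}

\newcommand{\N}{\mathcal{N}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}

\title{A Logarithmic Approximation for Stable Hypergraphic Networks\\ and Fractional Matching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When $n$ agents divide their budgets among overlapping coalitions that they rank, a stable fractional matching exists by Scarf's lemma, but finding one is PPAD-complete. We show that the problem becomes polynomial, on every hypergraph, once it is relaxed by a logarithmic factor. Call a network $c$-stable if each agent uses at most $c$ times their budget, and every coalition below its capacity has a member who already spends a full budget on coalitions that they like at least as much. Our main result is a deterministic polynomial-time algorithm with $c=O(\log r)$, where $r$ is the size of the largest coalition. The factor does not depend on the number of agents, the budgets or the capacities. It improves exponentially on the factor $r$ that linear programming gives in the absence of capacities.

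The result extends to separable, concave, piecewise affine payoffs without externalities. For smooth, positive, nondecreasing and jointly concave payoffs without externalities, we compute a network that respects the budgets exactly, and from which no group of any size can multiply the payoffs of all its members by more than $O(\log n)$. For unweighted networks with unit budgets, randomized algorithms achieve $c=O(\min\{\log n,\log^2 r\})$, and $c=\Omega(\log n/\log\log n)$ can be necessary even for existence.
\end{abstract}

\section{Introduction}

This paper asks how close to stability one can get in polynomial time when agents interact in groups rather than in pairs.

In network formation theory, Castera, Fixary and Laraki \cite{CFL} recently proposed a model in which every coalition of a hypergraph carries a weight and every agent has a budget. They call a network \emph{fully stable} if no agent gains by cutting their links, and no coalition gains by raising its weight while its members cut other links. On bipartite graphs with separable concave payoffs, they obtain such a network from a deferred acceptance procedure. They close by asking for algorithms on general hypergraphs, in particular for non-linear payoffs.

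In matching theory, the linear case of this question has a discouraging answer. A stable fractional matching exists on every hypergraph \cite{AF}, by the lemma that Scarf used to prove that balanced games have a nonempty core \cite{Scarf}, but computing one is PPAD-complete \cite{KPRST}. One must therefore restrict the hypergraph or relax the solution. We take the second route, and give the agents more budget than a deviating coalition is allowed to use.

There is a simple benchmark. Suppose that there are no capacities, that budgets equal one, and that coalitions have at most $r$ members. Stability asks that in each coalition $C$, \emph{some} member put weight one on coalitions at least as good as $C$. Asking only that these weights \emph{sum} to at least one over the members of $C$ gives a feasible linear program, the analogue of the stable marriage polytope \cite{Rothblum}. Multiplying a solution by $r$ restores the stability condition and multiplies the budgets by $r$. When coalitions are large this guarantee is very weak, and we know of no better one in the literature.

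\subsection{Contributions}

Our main contribution is to replace the factor $r$ by $O(\log r)$, for all hypergraphs, budgets and capacities (Theorem~\ref{thm:main}). The algorithm is deterministic and solves a single monotone variational inequality.

The method gives each agent a weight in the decisions of their coalitions, and lets this weight grow exponentially with the agent's load. Weights that depend on the outcome would normally bring back a general fixed-point problem. An inequality valid for every ranking (Lemma~\ref{lem:pull}) shows that here the problem stays monotone. This already gives the factor $\frac32\max\{3,\ln n\}$, even when coalitions consume budgets at arbitrary rates, as in Scarf's lemma (Theorem~\ref{thm:logn}). To remove the dependence on $n$, we couple several copies of the market in such a way that each agent is heavily loaded in at most three of them.

Our second contribution concerns non-linear payoffs without externalities. The factor $O(\log r)$ carries over to separable, concave, piecewise affine payoffs (Corollary~\ref{cor:sep}). For smooth, positive, nondecreasing and jointly concave payoffs, which allow links to be complements, we keep the budgets exact and bound the relative gain of every group deviation by $O(\log n)$ (Theorem~\ref{thm:concave}).

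Finally, we study unweighted networks. With unit budgets, we determine the best factor in terms of $n$ up to $O(\log\log n)$, and the upper bound is attained by a randomized polynomial-time algorithm (Theorems~\ref{thm:integral} and~\ref{thm:lower}). Table~\ref{tab} summarizes the results. We do not prove that $O(\log r)$ is optimal for weighted networks.

\begin{table}[ht]
\centering\small
\begin{tabular}{|l|c|c|c|}
\hline
setting & relaxed & polynomial-time factor & obstacle\\
\hline
weighted (L) & budgets & $O(\log r)$, \textbf{Thm.~\ref{thm:main}} & factor $1$ is PPAD-hard \cite{KPRST}\\
weighted (SC) & budgets & $O(\log r)$, \textbf{Cor.~\ref{cor:sep}} & idem\\
weighted (JC) & payoffs & $O(\log n)$, \textbf{Thm.~\ref{thm:concave}} & \\
\hline
unweighted (L), & budgets & $O(\min\{\log n,\log^2 r\})$, & $\Omega(\log n/\log\log n)$,\\
unit budgets & & randomized, \textbf{Thm.~\ref{thm:integral}} & \textbf{Thm.~\ref{thm:lower}}\\
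\hline
\end{tabular}
\caption{Results for arbitrary hypergraphs, without externalities. L = linear; SC = separable, concave and piecewise affine; JC = smooth, positive, nondecreasing and jointly concave.}
\label{tab}
\end{table}

\subsection{Literature on Network Formation and Approximate Stability}

Pairwise stability is due to Jackson and Wolinsky \cite{JW}, and its existence in weighted networks to Bich and Morhaim \cite{BM}. Hypergraphs, budgets and full stability come from \cite{CFL}. The group deviations of Theorem~\ref{thm:concave} are the weighted version of those of Jackson and van den Nouweland \cite{JN}.

Giving fewer resources to deviating groups is standard in committee selection, where constant factors are achievable \cite{CJMW,JMW}. That literature has one common budget, whereas we have one budget per agent. It analyzes the probability that a new alternative beats a random sample, and our function $\gamma$ below is a quantity of this kind. Logarithmic payoffs have been used to approximate the core for public goods \cite{FMS}. Prices that grow exponentially with the load are classical in online routing \cite{AAP}.

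\subsection{Literature on Matching Theory}

On graphs, stable fractional matchings can be computed in polynomial time \cite{AR,BB,DM}. On hypergraphs, existence is due to Aharoni and Fleiner \cite{AF}, and with budgets and capacities to Bir\'o and Fleiner \cite{BF}. Kintali et al.\ \cite{KPRST} prove PPAD-completeness. Ishizuka and Kamiyama \cite{IK} extend it to an approximate version, which up to scaling is our notion with $c$ very close to one. Polynomial algorithms are known for special hypergraphs, such as network hypergraphs with unit budgets \cite{CK}.

Nguyen and Vohra \cite{NV} obtain integral matchings that are exactly stable for slightly modified budgets. Their method starts from a solution of Scarf's lemma, and Cs\'aji \cite{Csaji} shows that finding such a matching is itself PPAD-hard. Our relaxation is weaker than theirs. An agent may hold, in the extra budget, a coalition that they rank below one that they decline.

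\subsection{Outline}

Section~\ref{sec:rem} recalls the model and the one algorithmic tool that we need throughout. Section~\ref{sec:def} defines approximate stability and proves the bound in terms of $n$. Section~\ref{sec:main} contains the main theorem. Sections~\ref{sec:nonlin} and~\ref{sec:int} treat non-linear payoffs and unweighted networks, and Section~\ref{sec:disc} lists open questions.

\section{Reminders on Network Games and Monotone Maps}\label{sec:rem}

Let $\N$ be a set of $n\ge2$ agents, and let $\E$ be an explicitly listed family of nonempty subsets of $\N$, called \emph{edges} or \emph{coalitions}. The same subset may appear several times. Let $r\ge2$ be an integer such that every edge has at most $r$ members.

\begin{definition}[Network game \cite{CFL}]
A \emph{network game} is a tuple $(\N,\E,u,\alpha,\beta)$, with positive rational \emph{capacities} $(\alpha_C)_{C\in\E}$ and \emph{budgets} $(\beta_i)_{i\in\N}$. A \emph{network} is a point $x\in\prod_C[0,\alpha_C]$, and $u_i(x)$ is the payoff of agent $i$. The \emph{load} of $i$ is $L_i(x)=\sum_{C\ni i}x_C$. The network is \emph{feasible} if $L_i(x)\le\beta_i$ for all $i$.
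\end{definition}

A feasible network is \emph{fully stable} if two conditions hold. No agent gains by decreasing the weights of their own edges. No edge $C$ can make all its members strictly better off, within their budgets, by increasing $x_C$ and decreasing other edges that meet $C$.

Throughout, there are \emph{no externalities}: $u_i$ depends only on the edges that contain $i$. We consider three classes of payoffs.

\begin{assumption}[\textbf{L}]
$u_i(x)=\sum_{C\ni i}A^i_Cx_C$ with $A^i_C>0$. The game is then called a \emph{matching problem}.
\end{assumption}

\begin{assumption}[\textbf{SC}]
$u_i(x)=\sum_{C\ni i}u_{i,C}(x_C)$, where each $u_{i,C}$ is continuous, concave and piecewise affine, and is given by its rational breakpoints and slopes.
\end{assumption}

\begin{assumption}[\textbf{JC}]
Each $u_i$ is positive, nondecreasing, jointly concave and differentiable. The gradient of $\ln u_i$ is bounded by a given number $Q\ge2$, is $Q$-Lipschitz, and can be evaluated to $b$ bits in time polynomial in $b$ and the size of its argument.
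\end{assumption}

Positivity in (L) is harmless, since an edge that some member does not value can be given weight zero and deleted. Under (L), write $C'\succeq_iC$ if $A^i_{C'}\ge A^i_C$, and set
\[
H_{i,C}(x)=\sum_{C'\ni i,\ C'\succeq_iC}x_{C'}.
\]

Now let $X=\prod_{k=1}^d[0,\alpha_k]$ be a rational box. A map $F:X\to\R^d$ is \emph{monotone} if $\ip{F(x)-F(y)}{x-y}\ge0$ for all $x,y\in X$. We call it \emph{$Q$-regular} if $|F_k(x)|\le Q$ and $|F_k(x)-F_k(y)|\le Q\|x-y\|_1$ for all $k,x,y$, and if $F$ can be evaluated to any number of bits in polynomial time.

\begin{theorem*}[Ellipsoid method; see L\"uthi \cite{Luthi} and Nemirovski--Onn--Rothblum \cite{NOR}]
Let $F$ be monotone and $Q$-regular. In time polynomial in the size of $X$, $\log Q$ and $\log(1/\varepsilon)$, one can compute a rational $\bar x\in X$ with $\ip{F(y)}{\bar x-y}\le\varepsilon$ for all $y\in X$.
\end{theorem*}

We use this result in the following form. Call $x\in X$ an \emph{$\eta$-solution} of $F$ if, for all $k$,
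\begin{equation}\label{eq:sol}
x_k>0\ \Rightarrow\ F_k(x)\le\eta,\qquad x_k<\alpha_k\ \Rightarrow\ F_k(x)\ge-\eta .
\end{equation}

\begin{lemma}\label{lem:solve}
An $\eta$-solution of a monotone $Q$-regular map can be computed in time polynomial in the size of $X$, $\log Q$ and $\log(1/\eta)$.
\end{lemma}

\begin{proof}
Let $\delta=\min\{\eta/((d+2)Q),\min_k\alpha_k/2\}$ and $\varepsilon=Q\delta^2$. If $\bar x_k\ge\delta$, let $y$ be obtained from $\bar x$ by decreasing coordinate $k$ by $\delta$. Then $F_k(y)\le Q\delta$, so $F_k(\bar x)\le2Q\delta$. Likewise, $\bar x_k\le\alpha_k-\delta$ implies $F_k(\bar x)\ge-2Q\delta$. Move every coordinate at distance less than $\delta$ from an end of its interval to that end. Each $F_k$ changes by at most $dQ\delta$, which gives \eqref{eq:sol}.
\end{proof}

\section{Approximate Stability: Definition and a First Bound}\label{sec:def}

\begin{definition}[$c$-stable matching]\label{def:stable}
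Let $c\ge1$. A network $x$ of a matching problem is \emph{$c$-stable} if:
\begin{enumerate}
\item $L_i(x)\le c\beta_i$ for every agent $i$;
\item for every edge $C$, either $x_C=\alpha_C$, or $H_{i,C}(x)\ge\beta_i$ for some $i\in C$.
\end{enumerate}
\end{definition}

For $c=1$ this is the stable fractional matching of \cite{AF,BF}, which is fully stable. For $c>1$, each agent is credited only with the best $\beta_i$ units that they hold, and the rest of their load accommodates their partners. Condition 2 says that no edge can be increased so as to improve these best units for all its members. If the budgets cannot be exceeded, one can apply the definition with budgets $\beta/c$. The network is then feasible, and condition 2 holds with $\beta_i/c$ in place of $\beta_i$.

We make two normalizations. First, we break ties in each $\succeq_i$, which only makes condition 2 harder to meet. Second, we replace $\alpha_C$ by $\min\{\alpha_C,\min_{i\in C}\beta_i\}$. An edge that reaches its new capacity satisfies condition 2 in the original problem.

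The next lemma is the basis of the paper. Consider an agent whose edges are numbered $1,\dots,d$ from best to worst. For $\xi\in\R^d_+$, let $h_k=\xi_1+\dots+\xi_k$, and define the agent's \emph{interest} in edge $k$ by
\[
\gamma_k(\xi)=\int_0^1e^{-h_{k-1}-t\xi_k}\,dt .
\]
It is immediate that each $\gamma_k$ is $1$-Lipschitz for $\|\cdot\|_1$, and that
\begin{equation}\label{eq:gamma}
e^{-h_k}\le\gamma_k(\xi)\le1,\qquad \ip{\gamma(\xi)}{\xi}=1-e^{-h_d}.
\end{equation}
Thus an agent with little interest in an edge holds a large weight on edges that are at least as good.

\begin{lemma}\label{lem:pull}
For all $\xi,\xi'\in\R^d_+$ and all $a,a'\ge0$,
\[
\ip{a^2\gamma(\xi)-a'^2\gamma(\xi')}{\xi-\xi'}\le2(a-a')^2 .
\]
\end{lemma}

\begin{proof}
Extend $k\mapsto h_k$ and $k\mapsto h'_k$ to nondecreasing functions $h,h'$ on $[0,d]$, affine between consecutive integers. Let $f=ae^{-h/2}$ and $g=a'e^{-h'/2}$. With dots denoting derivatives, the left-hand side equals $\int_0^d(f^2-g^2)(\dot h-\dot h')$. Since $\dot f=-f\dot h/2$ and $\dot g=-g\dot h'/2$,
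\[
(f^2-g^2)(\dot h-\dot h')+\frac{d}{dt}\,2(f-g)^2=-(f-g)^2(\dot h+\dot h')\le0 .
\]
Integrating bounds the left-hand side by $2(f(0)-g(0))^2=2(a-a')^2$.
\end{proof}

We think of $a^2$ as the weight of the agent in the decisions of their coalitions. The lemma says that changing this weight costs only a second-order amount of monotonicity. An increasing price on the agent's load can pay for it, through the elementary inequality
\begin{equation}\label{eq:log}
(z^2-z'^2)\ln(z/z')\ge2(z-z')^2\qquad(z,z'>0).
\end{equation}

\begin{theorem}\label{thm:logn}
In every matching problem, a $c$-stable network with $c=\frac32\max\{3,\ln n\}$ can be computed in polynomial time. This remains true if a unit of edge $C$ consumes an arbitrary rational amount $q_{i,C}>0$ of the budget of each $i\in C$, that is, if $x_C$ is replaced by $q_{i,C}x_C$ in the sums defining $L_i$ and $H_{i,\cdot}$.
\end{theorem}

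\begin{proof}
As above, we may assume $q_{i,C}\alpha_C\le\beta_i$. Let $s_{i,C}=2q_{i,C}/(3\beta_i)$, let $\xi^i=(s_{i,C}x_C)_{C\ni i}$, and let $\ell_i\le|\E|$ be the sum of the entries of $\xi^i$. Write $\gamma_{i,C}$ for the interest of $i$ in $C$ at $\xi^i$, and define
\[
F_C(x)=\sum_{i\in C}s_{i,C}\,e^{\ell_i}\Big(\frac12-\gamma_{i,C}\Big).
\]
By Lemma~\ref{lem:pull}, the contribution of agent $i$ to $\ip{F(x)-F(x')}{x-x'}$ is at least
\[
\tfrac12\big(e^{\ell_i}-e^{\ell'_i}\big)(\ell_i-\ell'_i)-2\big(e^{\ell_i/2}-e^{\ell'_i/2}\big)^2,
\]
which is nonnegative by \eqref{eq:log}. So $F$ is monotone. It is $Q$-regular with $\log Q$ polynomial in the input size. Compute an $\eta$-solution $x$, where $\eta\le\min s_{i,C}/100$ and $\eta\sum_C\alpha_C\le1$.

If $x_C<\alpha_C$, then $F_C(x)\ge-\eta$, so some $i\in C$ has $\gamma_{i,C}\le0.51<e^{-2/3}$. By \eqref{eq:gamma}, $H_{i,C}(x)\ge\beta_i$.

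Again by \eqref{eq:gamma},
\[
\sum_i\Big(e^{\ell_i}\big(\ell_i/2-1\big)+1\Big)=\ip{F(x)}{x}\le1 .
\]
Every term is at least $1-e/2>-1/2$. Hence $\ell_i\ge3$ implies $e^{\ell_i}\le n$. Since $L_i(x)=\frac32\beta_i\ell_i$, the result follows.
\end{proof}

\section{A Bound Independent of the Number of Agents}\label{sec:main}

In the previous proof, an agent's weight may reach about $n$, and this is why a load may reach about $\ln n$. We now keep all weights polynomial in $r$.

\begin{theorem}\label{thm:main}
There is a deterministic polynomial-time algorithm that, given a matching problem with edges of size at most $r$ and arbitrary rational budgets and capacities, computes a $c$-stable network with $c=10^4\ln r$.
\end{theorem}

The degree of the polynomial does not depend on $r$. We have not tried to optimize the constant, and Theorem~\ref{thm:logn} is better on instances of realistic size.

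\paragraph{The algorithm.} Set
\[
\Lambda=2^{16}r^3,\qquad B=r\Lambda,\qquad \Pi=5rB^2,
\]
and let $J$ be the least integer with $\Lambda^{2J}\ge\sum_i\beta_i/\min_i\beta_i$. The unknown is a tuple $x=(x^0,\dots,x^J)$ of networks, which we call \emph{levels}. For each agent $i$ and level $j$, define
\[
\ell_{i,j}=\frac{L_i(x^j)}{2\beta_i},\qquad z_{i,j}=e^{\ell_{i,j}/64},\qquad w_{i,j}=\min\{z_{i,j}-1,B\},\qquad T_{i,j}=\sum_{k=j}^{J}\ell_{i,k}.
\]
By convention $w_{i,-1}=B$, and $T_{i,j}=0$ for $j>J$. At level $j$, agent $i$ has weight $a_{i,j}^2$ and price $p_{i,j}$, where
\begin{align}
a_{i,j}&=w_{i,j}+\frac{w_{i,j-1}}{\Lambda}+r\min\{T_{i,j+2},1\},\label{eq:a}\\
p_{i,j}&=\frac{z_{i,j}^2}{8}+\Pi\max\{T_{i,j+3}-1,0\}.\label{eq:p}
\end{align}
Let $\gamma^j_{i,C}$ be the interest of $i$ in $C$ at the vector $(x^j_{C'}/(2\beta_i))_{C'\ni i}$, and define
\begin{equation}\label{eq:F}
F_{C,j}(x)=\Lambda^{2j}\sum_{i\in C}\big(p_{i,j}-a_{i,j}^2\gamma^j_{i,C}\big).
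\end{equation}
The algorithm computes an $\eta$-solution of $F$, with $\eta=1/(10(J+1)|\E|)$, and returns
\[
\hat x_C=\max_{0\le j\le J}x^j_C .
\]

\begin{proof}[Sketch of proof]
The first terms of \eqref{eq:a} and \eqref{eq:p} reproduce Theorem~\ref{thm:logn} inside each level, with a cap on the weights. By the second term of \eqref{eq:a}, an agent who reaches the cap receives a weight at the next level, where their edges are then dealt with. By the second term of \eqref{eq:p}, an agent who is loaded at high levels refuses all edges three or more levels below. The third term of \eqref{eq:a} ensures that the refused edges are dealt with at a higher level. An agent thus carries a load $O(\log r)$ on three consecutive levels, and a load $O(1)$ elsewhere.

The levels influence one another in both directions, so they cannot be solved one at a time. However, the factors $\Lambda^{2j}$ make the downward influences negligible, and the division by $\Lambda$ in \eqref{eq:a} controls the upward one. The whole map is therefore monotone. The same estimate shows that nobody reaches the cap at level $J$. The full proof is in Appendix~\ref{app:main}.
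\end{proof}

\section{Non-linear Payoffs}\label{sec:nonlin}

\subsection{The Separable Case}

To extend Definition~\ref{def:stable}, we credit each agent with the best part of the network that fits in their true budget:
\[
U_i(x)=\max\{u_i(y):0\le y\le x,\ L_i(y)\le\beta_i\}.
\]
We write $(\alpha_C,x_{-C})$ for the network $x$ with edge $C$ raised to its capacity.

\begin{definition}[$c$-fully stable network]
A network $x$ is \emph{$c$-fully stable} if:
\begin{enumerate}
\item $L_i(x)\le c\beta_i$ for every agent $i$;
\item $u_i(y)\le u_i(x)$ for every agent $i$ and every network $y\le x$;
\item every edge $C$ has a member $i$ with $U_i(\alpha_C,x_{-C})=U_i(x)$.
\end{enumerate}
\end{definition}

For $c=1$, conditions 1 and 2 give $U_i(x)=u_i(x)$. A deviation of $C$ that respects the budgets gives $i$ at most $U_i(\alpha_C,x_{-C})$. So a $1$-fully stable network is fully stable.

\begin{corollary}\label{cor:sep}
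Under \emph{(SC)}, a $c$-fully stable network with $c=10^4\ln r$ can be computed in polynomial time.
\end{corollary}

\begin{proof}
Cut each interval $[0,\alpha_C]$ at the breakpoints of all members of $C$. Keep the segments on which all their slopes are positive; by concavity these form an initial interval. Treat each kept segment as an edge with the members of $C$, whose capacity is its length and whose coefficients are the slopes. Apply Theorem~\ref{thm:main}, and let $x_C$ be the total weight on the segments of $C$. Conditions 1 and 2 are clear.

Fix an edge $C$. Suppose first that all its kept segments are full. Then either $x_C=\alpha_C$, or some member has nonpositive slopes beyond $x_C$, and condition 3 holds.

Otherwise, consider the first kept segment that is not full. It has a member $i$, with slope $t$ on it, who holds weight at least $\beta_i$ on segments of slope at least $t$. For $C'\ni i$, let $[0,\theta_{C'}]$ be the interval on which $u_{i,C'}$ has slope at least $t$. Then $\sum_{C'\ni i}\min\{x_{C'},\theta_{C'}\}\ge\beta_i$. The maximum defining $U_i$ is attained by filling the budget with the available pieces of largest slope, so at $x$ the budget is filled with slopes at least $t$. The earlier segments of $C$ are full, so $u_{i,C}$ has slope at most $t$ beyond $x_C$. Raising $x_C$ therefore leaves $U_i$ unchanged.
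\end{proof}

\subsection{The Non-separable Case with Exact Budgets}

A nonempty group $S\subseteq\N$ \emph{can deviate} from $x$ to a network $y$ if $y_C\le x_C$ whenever $C\not\subseteq S$, and $L_i(y)\le\beta_i$ for all $i\in S$. The group may raise many edges at once while keeping its links with outsiders. This includes all the deviations allowed by full stability.

\begin{theorem}\label{thm:concave}
Under \emph{(JC)}, one can compute in time polynomial in the input size and $\log Q$ a feasible network $\hat x$ with the following property. Whenever a group $S$ can deviate from $\hat x$ to $y$, some $i\in S$ has
\[
u_i(y)\le3\max\{2,\ln n\}\,u_i(\hat x).
\]
\end{theorem}

\begin{proof}[Sketch of proof]
The gradient of $\ln u_i$ satisfies an inequality of the same form as Lemma~\ref{lem:pull}. We use it in place of $\gamma$ in the proof of Theorem~\ref{thm:logn}, and scale the solution down. The full proof is in Appendix~\ref{app:concave}.
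\end{proof}

\section{Unweighted Networks: Algorithms and a Counter-example}\label{sec:int}

We now require integral weights. With unit budgets and capacities, an integral $c$-stable network is a set $M$ of edges with two properties. Each agent lies in at most $c$ edges of $M$. Every edge $C$ is \emph{dominated}, meaning that some member of $C$ belongs to an edge of $M$ that they like at least as much.

\begin{theorem}\label{thm:integral}
In a matching problem with integral budgets and capacities, a randomized algorithm computes an integral $c$-stable network in expected polynomial time, with
\begin{enumerate}
\item $c=O(\log^2r)$;
\item $c=O(\log n)$, if all budgets equal one.
\end{enumerate}
\end{theorem}

\begin{proof}[Sketch of proof]
(1) We apply Theorem~\ref{thm:main} with budgets multiplied by $O(\log r)$, and round the result with the local lemma. (2) We sample edges in $O(\log n)$ rounds. The agents are reweighted after each round, so that their total weight shrinks while every undominated edge keeps weight at least one. The full proof is in Appendix~\ref{app:integral}.
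\end{proof}

The second bound is nearly optimal, even with unlimited computing time.

\begin{theorem}\label{thm:lower}
For every $k\ge2$, there is a matching problem with unit budgets and capacities and $k^{O(k)}$ agents that has no integral $c$-stable network with $c<k$. Hence the factors $\Omega(\log n/\log\log n)$ and $\Omega(\log r/\log\log r)$ are necessary in the worst case.
\end{theorem}

The proof rests on a digraph without short cycles in which any $k$ vertices have a common in-neighbor. Such digraphs were obtained by Anbalagan et al.\ \cite{AHLNVW} from additive number theory. We use a direct construction in order to control the size.

\begin{proof}
Let $\T_d$ be the set of complete ordered $k$-ary trees of depth $d$, with nodes labeled from an alphabet of size $k^{k+2}$, in which no node has the same label as one of its proper descendants. For $T\in\T_d$ with $d\ge1$, let $T^-\in\T_{d-1}$ be $T$ without its leaves. Let $T[1],\dots,T[k]\in\T_{d-1}$ be the subtrees at the children of the root.

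The edges are the trees of $\T_{k+1}$. Each agent is a function $\varphi:\T_k\to\{0,\dots,k\}$. Agent $\varphi$ belongs to edge $T$ if $\varphi(T^-)>\varphi(T[t])$ for all $t$, and then has coefficient $\varphi(T^-)$ on it. We choose the set of agents below.

\emph{No set of at most $k$ edges dominates all edges.} Let $T_1,\dots,T_k$ be edges, possibly repeated. The trees $T_s^-$ have fewer than $k^{k+2}$ nodes in total. Placing an unused label at the root therefore gives an edge $T$ with $T[s]=T_s^-$ for all $s$. Its root label shows that it differs from every $T_s$. Every member $\varphi$ of $T$ has $\varphi(T^-)>\varphi(T_s^-)$ for all $s$, so $T$ is not dominated.

\emph{The agents can be chosen so that any $k$ edges have a common member.} Fix $T_1,\dots,T_k$ and let $V=\{T_1^-,\dots,T_k^-\}$. Draw an arc from $T_s^-$ to $T_s[t]$ whenever $T_s[t]\in V$. Along an arc from $W$ to $W'$, a label at depth $d<k$ in $W'$ appears at depth $d+1$ in $W$. A simple cycle through $W$ has length at most $k$, so it would repeat the root label of $W$ at a descendant. Hence there is no cycle, and some $\psi:V\to\{1,\dots,k\}$ decreases strictly along all arcs.

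A function $\varphi$ belongs to all of $T_1,\dots,T_k$ as soon as it equals $\psi$ on $V$ and vanishes on the at most $k^2$ trees $T_s[t]$ outside $V$. Draw the values of $\varphi$ independently, giving probability $1/k^2$ to each positive value. This event then has probability at least
\[
k^{-2k}(1-1/k)^{k^2}\ge(2k)^{-2k}.
\]
Draw $n>(2k)^{2k}\,k\ln|\E|$ such agents independently. By a union bound over the $|\E|^k$ tuples, with positive probability every tuple has a common member. Since $\ln|\E|\le k^{k+2}(k+2)\ln k$, we can take $n=k^{O(k)}$.

A set of edges that dominates all edges therefore has more than $k$ elements, and some agent lies in $k$ of them. The bound in terms of $r$ follows because edges have at most $n$ members.
\end{proof}

\section{Discussion}\label{sec:disc}

Exact stability on hypergraphs is PPAD-hard, but a logarithmic relaxation of it reduces to a monotone variational inequality. Several questions remain.

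The main one is whether a universal constant can be reached in polynomial time for weighted networks. Theorem~\ref{thm:lower} does not exclude this, since it relies on integrality. A lower bound would have to be computational, because an exactly stable weighted network always exists.

For unweighted networks, the best polynomial-time factor in terms of $r$ lies between $\log r/\log\log r$ and $\log^2r$. Our upper bound loses one logarithm in Theorem~\ref{thm:main} and another in the rounding, and it may be possible to merge the two steps.

Finally, we do not know whether the factor in Theorem~\ref{thm:concave} can be made to depend on $r$ only. The proof of Theorem~\ref{thm:main} uses that an agent's interest is at most one, and a marginal log-payoff has no such bound. We have also left aside externalities, which can destroy exact full stability when they are negative \cite{CFL}.

\appendix
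\section{Omitted Proofs}

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

The number $J$ and the bit length of $\Lambda^{2J}$ are polynomial in the input size. After the normalization of the capacities, $\ell_{i,j}\le|\E|$. So the map \eqref{eq:F} is $Q$-regular with $\log Q$ polynomial. Step 1 shows that it is monotone, and Lemma~\ref{lem:solve} then gives the running time.

\paragraph{Step 1. The map $F$ is monotone.}
For a sequence $v=(v_0,\dots,v_J)$, let $\|v\|^2=\sum_j\Lambda^{2j}v_j^2$. Fix two tuples $x,x'$, and write $\Delta$ for the difference between the values of a quantity at $x$ and at $x'$. Let $D_i=\|(\Delta z_{i,j})_j\|$. We prove that
\begin{equation}\label{eq:mono}
\ip{F(x)-F(x')}{x-x'}\ge4\sum_i\beta_iD_i^2 .
\end{equation}
Group the terms by agent and apply Lemma~\ref{lem:pull} at each level. The left-hand side is at least
\[
\sum_i2\beta_i\Big(\sum_j\Lambda^{2j}\,\Delta p_{i,j}\,\Delta\ell_{i,j}-2\|(\Delta a_{i,j})_j\|^2\Big).
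\]
It suffices to show that each bracket is at least $2D_i^2$. Fix $i$ and drop it from the notation.

Since $\ell_j=64\ln z_j$ and $z_j\ge1$, we have $\|\Delta\ell\|\le64D$. Shifting indices gives $\|(\Delta\ell_{j+k})_j\|\le\Lambda^{-k}\|\Delta\ell\|$, where entries beyond $J$ are zero. Summing over $k\ge s$,
\begin{equation}\label{eq:shift}
\|(\Delta T_{j+s})_j\|\le128\,\Lambda^{-s}D .
\end{equation}
Next, $|\Delta w_j|\le|\Delta z_j|$ and $\Delta w_{-1}=0$. So the sequences $(\Delta w_j)_j$ and $(\Delta w_{j-1}/\Lambda)_j$ both have norm at most $D$. By \eqref{eq:a} and \eqref{eq:shift},
\[
\|\Delta a\|\le(2+128r\Lambda^{-2})D\le\tfrac52D .
\]
By \eqref{eq:log}, the first term of the price satisfies $\frac18\Delta(z_j^2)\,\Delta\ell_j\ge16(\Delta z_j)^2$. It therefore contributes at least $16D^2$ to the bracket. By \eqref{eq:shift} and the Cauchy--Schwarz inequality, the contribution of the second term of the price has absolute value at most
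\[
\Pi\cdot128\Lambda^{-3}D\cdot64D=\frac{5\cdot2^{13}r^3}{\Lambda}\,D^2\le D^2 .
\]
The bracket is thus at least $(16-1-\frac{25}{2})D^2\ge2D^2$, which proves \eqref{eq:mono}.

From now on, $x$ is the $\eta$-solution found by the algorithm. Since $\Lambda^{2j}\ge1$ and $\eta\le\frac1{10}$,
\begin{align}
x^j_C>0\ &\Rightarrow\ \sum_{i\in C}p_{i,j}\le\sum_{i\in C}a_{i,j}^2\gamma^j_{i,C}+\tfrac1{10},\label{eq:used}\\
x^j_C<\alpha_C\ &\Rightarrow\ \sum_{i\in C}a_{i,j}^2\gamma^j_{i,C}\le\sum_{i\in C}p_{i,j}+\tfrac1{10}.\label{eq:open}
\end{align}

\paragraph{Step 2. No agent reaches the cap at level $J$.}
Apply \eqref{eq:mono} with $x'=0$, so that $D_i=\|(z_{i,j}-1)_j\|$. By \eqref{eq:sol}, the choice of $\eta$ and the normalization of the capacities,
\[
\ip{F(x)}{x}\le\eta(J+1)\sum_C\alpha_C\le\sum_i\beta_i .
\]
At the zero tuple, $a_{i,0}=r$ and $a_{i,j}=0$ for $j\ge1$, and prices are positive. Using $\ell_{i,0}\le64D_i$, we get
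\[
-\ip{F(0)}{x}\le r^2\sum_iL_i(x^0)\le128r^2\sum_i\beta_iD_i\le\sum_i\beta_i\big(2D_i^2+2^{11}r^4\big).
\]
Together with \eqref{eq:mono}, these two bounds give $\sum_i\beta_iD_i^2\le2^{11}r^4\sum_i\beta_i$. Now $D_i^2\ge\Lambda^{2J}(z_{i,J}-1)^2$. By the choice of $J$, it follows that $(z_{i,J}-1)^2\le2^{11}r^4<B^2$ for every $i$.

\paragraph{Step 3. Every edge satisfies condition 2.}
Let $C$ be an edge with $\hat x_C<\alpha_C$, so that \eqref{eq:open} applies at every level. Let $j$ be the largest level at which some member $i$ of $C$ has $a_{i,j}\ge r$. It exists because $a_{i,0}\ge B/\Lambda=r$.

Every $i\in C$ has $z_{i,j}-1<B$. Otherwise $j<J$ by Step 2, and $a_{i,j+1}\ge B/\Lambda=r$. Every $i\in C$ also has $T_{i,j+3}<1$. Otherwise $j+3\le J$, and the third term of \eqref{eq:a} gives $a_{i,j+1}\ge r$. Consequently,
\[
p_{i,j}=\frac{(1+w_{i,j})^2}{8}\le\frac{1+a_{i,j}^2}{4}\qquad\text{for all }i\in C .
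\]
Let $W=\sum_{i\in C}a_{i,j}^2$, so that $W\ge r^2$. By \eqref{eq:open},
\[
\sum_{i\in C}a_{i,j}^2\gamma^j_{i,C}\le\frac{r+W}{4}+\frac1{10}\le\frac35W .
\]
Some member $i$ therefore has $\gamma^j_{i,C}\le\frac35<e^{-1/2}$. By \eqref{eq:gamma}, $H_{i,C}(x^j)/(2\beta_i)\ge\frac12$. Since $\hat x\ge x^j$, we conclude that $H_{i,C}(\hat x)\ge\beta_i$.

\paragraph{Step 4. The loads are logarithmic in $r$.}
For all agents and levels, $a_{i,j}\le B+2r\le2B$. Suppose that $\ell_{i,j}>0$. Then \eqref{eq:used} applies to some edge containing $i$, and gives $p_{i,j}\le4rB^2+\frac1{10}<\Pi$. By \eqref{eq:p},
\[
\ell_{i,j}<32\ln(8\Pi)\qquad\text{and}\qquad T_{i,j+3}<2 .
\]
Use the second bound at the lowest level $j$ with $\ell_{i,j}>0$, and the first at levels $j$, $j+1$ and $j+2$. This gives $T_{i,0}\le96\ln(8\Pi)+2$. Finally, $8\Pi=40\cdot2^{32}r^9\le r^{47}$, so
\[
L_i(\hat x)\le2\beta_iT_{i,0}\le(192\cdot47\ln r+4)\,\beta_i\le10^4\ln r\cdot\beta_i .
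\]
\hfill$\qed$

\subsection{Proof of Theorem \ref{thm:concave}}\label{app:concave}

We may assume $\alpha_C\le\min_{i\in C}\beta_i$, since this excludes no feasible network and no deviation from one. Let $\ell_i=L_i(x)/\beta_i$, and define
\[
F_C(x)=\sum_{i\in C}e^{\ell_i}\Big(\frac1{\beta_i}-\partial_C\ln u_i(x)\Big).
\]
For networks $x,x'$, put $t=u_i(x')/u_i(x)$. Concavity gives $\ip{\nabla\ln u_i(x)}{x-x'}\le1-t$. Hence, for $a,a'\ge0$,
\[
\ip{a^2\nabla\ln u_i(x)-a'^2\nabla\ln u_i(x')}{x-x'}\le a^2(1-t)+a'^2(1-1/t)\le(a-a')^2 .
\]
Take $a=e^{\ell_i/2}$ and $a'=e^{\ell'_i/2}$. By \eqref{eq:log}, $(a^2-a'^2)(\ell_i-\ell'_i)\ge4(a-a')^2$, so $F$ is monotone. Since $\ell_i\le|\E|$, Lemma~\ref{lem:solve} gives, in the stated time, an $\eta$-solution $x$ with $\eta\sum_C\alpha_C\le1$.

Taking $x'=0$ above shows that $\ip{\nabla\ln u_i(x)}{x}\le1$. Therefore
\[
\sum_ie^{\ell_i}(\ell_i-1)\le\ip{F(x)}{x}\le1 .
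\]
Every term is at least $-1$, so $\ell_i\ge2$ implies $e^{\ell_i}\le n$. Let $c=\max\{2,\ln n\}$ and $\hat x=x/c$. This network is feasible, and $u_i(\hat x)\ge u_i(x)/c$ by concavity and positivity.

Suppose that $S$ can deviate from $\hat x$ to $y$, and let $v_C=\max\{y_C-x_C,0\}$. If $v_C>0$, then $C\subseteq S$ and $x_C<\alpha_C$. Hence $\ip{F(x)}{v}\ge-1$. Since $L_i(v)\le\beta_i$ for $i\in S$, this gives
\[
\sum_{i\in S}e^{\ell_i}\big(\ip{\nabla\ln u_i(x)}{v}-1\big)\le1 .
\]
Some $i\in S$ thus has $\ip{\nabla\ln u_i(x)}{v}\le2$. As $u_i$ is nondecreasing and concave,
\[
u_i(y)\le u_i(x+v)\le3u_i(x)\le3c\,u_i(\hat x).
\]
\hfill$\qed$

\subsection{Proof of Theorem \ref{thm:integral}}\label{app:integral}

\paragraph{Part 1.}
We round by repeated use of the local lemma, an idea found in \cite{LLRS}. We need the following form of the theorem of Moser and Tardos \cite{MT}. Consider efficiently checkable events determined by independent random bits, each of probability at most $p$. Suppose that each shares bits with at most $d$ events, itself included, and that $epd\le1$. Then an outcome avoiding all the events can be found in expected polynomial time.

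Let $K=\lceil K_0\ln r\rceil$, where $K_0$ is a large absolute constant, and let $c=10^4\ln r$. Apply Theorem~\ref{thm:main} with budgets $4K\beta$ to get a network $x$, and let $y$ be the vector of its fractional parts. Split the ranking of each agent into consecutive \emph{blocks} of $y$-weight in $[K,K+1)$, followed by one last block of weight less than $K$.

We round $y$ to a $0$--$1$ vector, keeping its zeros, so that the weight of each block changes by at most $K/2$. First round down to multiples of $2^{-t_0}$, where $t_0=\lceil\log_2|\E|\rceil$. This changes each block by at most one. Then, for $t=t_0,\dots,1$, move each odd multiple of $2^{-t}$ by $\pm2^{-t}$.

As long as blocks have weight at most $2K$, a block contains at most $s=2K2^t$ moving coordinates. It shares them with at most $rs$ blocks. For independent uniform signs, Hoeffding's inequality shows that its weight changes by more than $2^{-t}\sqrt{2s\ln(8rs)}$ with probability at most $1/(4rs)$. We can therefore find signs for which this happens to no block. The accumulated change is at most
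\[
1+\sum_{t\ge1}2\sqrt{K2^{-t}\ln(16rK2^t)}=O\Big(\sqrt{K\ln(rK)}\Big).
\]
This is at most $K/2$ if $K_0$ is large. In particular, all block weights do stay below $2K$.

Add the rounded vector to $\lfloor x\rfloor$. Capacities are respected, and edges at capacity remain so. An initial segment of a ranking consists of whole blocks of $y$-weight at least $K$, each of which keeps at least half of its weight, and a remainder of $y$-weight at most $K+1$. So if $H_{i,C}(x)\ge4K\beta_i$, its rounded value is at least $(4K\beta_i-K-1)/2\ge\beta_i$. The rounded load of $i$ is at most $\frac32\cdot4Kc\beta_i+K/2=O(\log^2r)\,\beta_i$.

\paragraph{Part 2.}
We may assume that all capacities equal one. For $v\in\R^\N$ and $S\subseteq\N$, write $v(S)=\sum_{i\in S}v_i$. Let $\eta=1/(200n)$. Start with $M=\emptyset$ and weights $m_i=1$, and repeat the following round.

On the box of pairs $(x,p)\in[0,17]^\E\times[0,m(\N)+1]^\N$, consider
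\[
F_C(x,p)=\sum_{i\in C}(p_i-m_i\gamma_{i,C}),\qquad F_i(x,p)=16-L_i(x),
\]
where $\gamma_{i,C}$ is the interest of $i$ in $C$ at $(x_{C'})_{C'\ni i}$. This map is monotone, because the terms involving $p$ cancel and Lemma~\ref{lem:pull} applies with $a=a'$. Compute an $\eta$-solution.

If $L_i(x)>16+\eta$, then $p_i=m(\N)+1$. This forces $F_C\ge1$, and hence $x_C=0$, for all $C\ni i$, a contradiction. So all loads are below $17$, and $F_C\ge-\eta$ for every edge. Moreover, $p_i>0$ implies $L_i(x)\ge15$. Summing $x_CF_C\le\eta x_C$ over the edges and using \eqref{eq:gamma}, we obtain
\begin{equation}\label{eq:price}
15\,p(\N)\le m(\N)+17n\eta .
\end{equation}

Sample each edge independently with probability $1-e^{-x_C}$, and add the sampled edges to $M$. Call $i$ \emph{unlucky} if there is an edge $C\ni i$ with $H_{i,C}(x)>\ln4$ such that no $C'\succeq_iC$ was sampled. Considering the best edge with $H_{i,C}(x)>\ln 4$ shows that this has probability at most $1/4$. The new weight $m'_i$ is
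\[
4p_i+4\eta+m_i\mathbf 1[i\text{ is unlucky}],
\]
rounded up to a multiple of $\eta$.

Suppose that $C$ is still undominated. Each member that is not unlucky has $\gamma_{i,C}\ge1/4$ by \eqref{eq:gamma}. Since $F_C\ge-\eta$, these members have total weight at most $4p(C)+4\eta$. Hence $m'(C)\ge m(C)$. By induction, an undominated edge always has weight at least one.

On the other hand, \eqref{eq:price} gives
\[
\mathbb E\big[m'(\N)\mid m\big]\le0.6\,m(\N)+10n\eta=0.6\,m(\N)+0.05 .
\]
After $\tau=O(\log n)$ rounds, the expected total weight is at most $1/4$. With probability at least $3/4$ the total weight is then below one, and $M$ dominates every edge. By \eqref{eq:price} we always have $m'(\N)\le2m(\N)+1$, so the weights have $O(\log n)$ bits and each round takes polynomial time.

Finally, let $Z_i$ be the number of sampled edges containing $i$, over all rounds. In each round, the sampling probabilities of these edges sum to at most $17$, whatever happened before. Therefore $\mathbb E[2^{Z_i}]\le e^{17\tau}\le2^{25\tau}$. With probability at least $3/4$, all agents have $Z_i\le25\tau+\log_2(4n)=O(\log n)$. Both properties can be checked, and they hold together with probability at least $1/2$. We repeat the procedure until they do. \hfill$\qed$

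\end{document}
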